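# Sharp Poisson approximation of sparse spike trains in the Kolmogorov–Smirnov divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The stratified Kolmogorov–Smirnov divergence compares two point processes through the joint distribution functions of their ordered spike times. We ask how far it places a precisely timed spike train from the Poisson process with the same rate function. Suppose that the potential spikes are independent, each occurs with probability at most $p$, and $\lambda$ spikes are expected. We show that the divergence is at most $Cp\log\log(\lambda+16)$, for arbitrary jitter distributions. If all probabilities equal $p$, the jitters are supported on disjoint intervals, and $\lambda\ge1$, its exact order is $\min\{1,p\log\log(\lambda+16)\}$, whereas the total variation distance has order $\min\{1,p\lambda\}$. The upper bound extends to superpositions of independent point processes that are sparse in a fourth moment sense. For these it also bounds the error of the Poisson approximation uniformly over all one-sided boundary crossing events.

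## 1 Introduction

A *spike train* is often replaced by the Poisson process with the same rate function. The usual justification is that the train consists of many independent and individually unlikely events [1]. Seth et al. [2] introduced a Kolmogorov–Smirnov (K-S) divergence that can tell such processes apart. Their simulations separate a *precisely timed spike train* (PTST), in which the $i$-th potential spike occurs with probability $p_i$ at a jittered time, from its equi-intensity Poisson process. They consider at most four potential spikes and do not determine the size of the divergence.

Two classical results suggest very different answers for long trains. Let $p_i=p$ and $\lambda=\sum_ip_i\ge1$. For the spike count alone, the total variation distance from Poisson has order $p$, however large $\lambda$ is [3]. For the whole train, Le Cam's bound $\sum_ip_i^2=p\lambda$ applies [4]. Refinements of this bound gain when the jitter densities overlap [5], but nothing can be gained when they are disjoint. The K-S divergence lies between these two distances, since it involves all the spike times, but only through their joint distribution function.

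Other known bounds do not locate it. Stein's method recovers a factor close to $1/\lambda$ for Wasserstein metrics [6, 7, 8], whose test functions are Lipschitz in the average displacement of the spikes and so exclude indicators of orthants. The result closest to ours is Zaitsev's bound $c(d)\max_ip_i$ for the joint distribution function of $d$ linear statistics of the train [9, 10]. Its constant depends on $d$, and the K-S divergence involves about $\lambda$ such statistics at once.

In this paper, we show that the worst-case order is $\min\{1,p\log\log(\lambda+16)\}$ for $\lambda\ge1$. The iterated logarithm occurs in one direction only: the Poisson distribution functions exceed those of a PTST by at most $C\max_ip_i$ in total. The upper bound on the divergence also holds for superpositions of independent sparse components that may fire several correlated spikes each.

Section 2 sets up the divergence and the notion of sparsity. In section 3 we use a discrete Prékopa–Leindler inequality to control the effect of adding several spikes to a train, and in section 4 we average this effect over time. Section 5 contains the two main theorems, and section 6 discusses their scope.

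## 2 Sparse point processes

A spike train is a finite counting measure $\omega$ on $\mathbb R$. We write $|\omega|$ for its number of spikes, $T_1\le T_2\le\dots$ for their times, and $\omega(s)$ for the number of spikes in $(-\infty,s]$. Let $\Omega_n$ be the set of trains with $n$ spikes. An *orthant* is a set
$$A_n(t)=\{\omega\in\Omega_n:T_k\le t_k\text{ for all }k\}=\{\omega\in\Omega_n:\omega(t_k)\ge k\text{ for all }k\},\qquad t\in\mathbb R^n.$$
The divergence of [2] is
$$d_{KS}(P,Q)=\sum_{n\ge0}\sup_{t\in\mathbb R^n}\big|P(A_n(t))-Q(A_n(t))\big|.$$
It satisfies the triangle inequality and is at most 2.

Call $A=\bigcup_nA_n$ a *test event* if each $A_n$ is empty or an orthant in $\Omega_n$. Let $d^+(P,Q)$ be the supremum of $P(A)-Q(A)$ over test events. Then
$$d^+(P,Q)\le d_{KS}(P,Q)\le d^+(P,Q)+d^+(Q,P).\tag{1}$$
For any function $b$, the event $\{\omega(s)\ge b(s)\text{ for all }s\}$ is an increasing limit of test events. Its probabilities under $P$ and $Q$ therefore differ by at most $d_{KS}(P,Q)$.

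A point process $\xi$ is *$\varepsilon$-sparse* if
$$\mathbb E|\xi|\le\varepsilon\quad\text{and}\quad\mathbb E\big[\xi(B)(|\xi|-1)^4\big]\le\varepsilon\,\mathbb E\xi(B)\ \text{ for all Borel sets }B.\tag{2}$$
The second condition says that, given a spike at any time, the number of other spikes has fourth moment at most $\varepsilon$. A single spike that occurs with probability $p$ is $p$-sparse. A Poisson process with mean count $p\le1$ is $15p$-sparse.

Let $\xi_1,\dots,\xi_m$ be independent, with intensity measures $\Lambda_i$ of masses $p_i\in(0,1]$, and let $P$ be the law of their sum. Let $\xi_i^\circ$ be empty with probability $1-p_i$, and otherwise consist of one spike with law $\Lambda_i/p_i$. The law $P^\circ$ of the sum of independent $\xi_i^\circ$ is the *precisely timed version* of $P$. The PTST model of [2] is the case $P=P^\circ$ with $\Lambda_i(dt)=p_if_i(t)\,dt$.

Throughout, $C$ and $c$ are positive absolute constants whose values may change, and
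$$\mathrm{LL}(x)=\log\log(x+16)\ge1.$$
We use two standard facts about a sum of independent Bernoulli variables with variance $\sigma^2$. Its mass function is log-concave without internal zeros, and is bounded by $C/\sigma$.

## 3 Adding spikes to a Bernoulli train

A *Bernoulli train* is a process
$$X=\omega_0+\sum_{i=1}^m\eta_i\delta_{y_i},$$
where the train $\omega_0$ and the times $y_1\le\dots\le y_m$ are fixed, and the $\eta_i$ are independent Bernoulli variables with means $p_i$. In this section we fix one orthant $A_n$ and put $G(\omega)=\mathbb P(X+\omega\in A_n)$.

We use the following theorem of Halikias, Klartag and Slomka [11, Theorem 1.2], which extends one of Klartag and Lehec [12]. If $f_1,\dots,f_4:\mathbb Z^r\to[0,\infty)$ satisfy
$$f_1(z)f_2(z')\le f_3\big(\lfloor\tfrac{z+z'}2\rfloor\big)f_4\big(\lceil\tfrac{z+z'}2\rceil\big)\quad\text{for all }z,z',$$
with coordinatewise rounding, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. Its use for preserving discrete log-concavity under summation appears in [13], and the balancing argument below is familiar from discrete convex analysis [14].

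**Lemma 1** (Redistributing added spikes). *If $\omega=\delta_{x_1}+\dots+\delta_{x_k}$, then*
$$G(\omega)G(0)^{k-1}\le\prod_jG(\delta_{x_j}),\qquad\prod_jG(k\delta_{x_j})^{1/k}\le G(\omega)\le\max_jG(k\delta_{x_j}).\tag{3}$$

*Proof.* The last inequality holds because moving a spike earlier preserves membership of an orthant.

For the others, let $s_1<\dots<s_r$ list the atoms of $\omega_0$, the $y_i$, the $x_j$ and the coordinates of the corner of $A_n$. Represent a train on these times by its vector of counts $(\omega(s_a))_a\in\mathbb Z^r$. The orthant becomes a product $\mathcal B$ of integer intervals. If $\pi$ is the mass function of the vector of $X$, then $G$ extends to all $h\in\mathbb Z^r$ as $G(h)=\sum_z\pi(z)1_{\mathcal B}(z+h)$.

Write $\bar z=(z+z')/2$ and $\bar h=(h+h')/2$. Corresponding increments of $\lfloor\bar z\rfloor$ and $\lceil\bar z\rceil$ differ by at most one and have the same sum as those of $z$ and $z'$. Since the increments of $X$ are independent and log-concave,
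$$\pi(z)\pi(z')\le\pi(\lfloor\bar z\rfloor)\pi(\lceil\bar z\rceil).$$
Each coordinate of $\lfloor\bar z\rfloor+\lceil\bar h\rceil$ and of $\lceil\bar z\rceil+\lfloor\bar h\rfloor$ is an integer within $1/2$ of that of $\bar z+\bar h$. Hence both vectors lie in $\mathcal B$ whenever $z+h$ and $z'+h'$ do. The quoted theorem gives
$$G(h)G(h')\le G(\lfloor\bar h\rfloor)G(\lceil\bar h\rceil).\tag{4}$$

Now take any $k$ vectors with sum $h$. Among the $k$-tuples $(h^1,\dots,h^k)$ with this sum and at least as large a value of $\prod_jG(h^j)$, minimize $\sum_j\|h^j\|_2^2$. Subject to that, maximize $\sum_jj\sum_ah^j_a$. By (4), we may replace any pair by the floor and ceiling of its average. The extremal tuple must therefore satisfy $h^1\le\dots\le h^k\le h^1+1$ coordinatewise, that is, $h^j=\lfloor(h+j-1)/k\rfloor$.

Starting from $(\omega,0,\dots,0)$, this tuple consists of the $\delta_{x_j}$. Starting from $(k\delta_{x_1},\dots,k\delta_{x_k})$, it is $(\omega,\dots,\omega)$. ∎

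These inequalities let us bound the interaction between spikes at different times by quantities that each involve a single time. For $k\ge2$ define
$$\rho_k(x)=\Big(\sqrt{G(k\delta_x)}-\sqrt{G(0)}\Big)^2+k^2\Big(\sqrt{G(\delta_x)}-\sqrt{G(0)}\Big)^2,$$
$$\phi_k(x)=G(\delta_x)-G(0)-\frac{G(k\delta_x)-G(0)}k.$$
For $\omega=\sum_j\delta_{x_j}$, let
$$R(\omega)=G(\omega)-G(0)-\sum_j\big(G(\delta_{x_j})-G(0)\big).$$
This remainder vanishes when $|\omega|\le1$.

**Lemma 2** (Linearization). *If $|\omega|=k\ge2$, then*
$$-\sum_j(\phi_k+11\rho_k)(x_j)\le R(\omega)\le11\sum_j\rho_k(x_j).\tag{5}$$
*Moreover, $\phi_k+11\rho_k\ge0$ everywhere.*

*Proof.* Put $a=G(0)$, $u_j=G(\delta_{x_j})$, $w_j=G(k\delta_{x_j})$, $\bar w=\frac1k\sum_jw_j$ and $\rho=\sum_j\rho_k(x_j)$. The left inequality in (5) is equivalent to $G(\omega)\ge\bar w-11\rho$.

Suppose first that $a\le4\rho$. Then $w_j\le2a+2\rho\le10\rho$. This gives the left inequality and, by (3), $G(\omega)\le10\rho$. Also
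$$\sum_j(a-u_j)\le2\sqrt a\sum_j|\sqrt{u_j}-\sqrt a|\le a+\rho,$$
so $R(\omega)\le11\rho$.

Suppose now that $a>4\rho$. Write $\sqrt{u_j/a}=1+\alpha_j$ and $\sqrt{w_j/a}=1+\gamma_j$, so that $\sum_j(k^2\alpha_j^2+\gamma_j^2)=\rho/a<1/4$. The sum $S=\sum_j\alpha_j$ satisfies $S^2\le\rho/a$. By (3),
$$G(\omega)\le ae^{2S}\le a(1+2S+4S^2).$$
Since $\sum_j(u_j-a)\ge2aS$, we get $R(\omega)\le4\rho$. By (3) again, and $\log(1+\gamma)\ge\gamma-\gamma^2$ for $|\gamma|\le1/2$,
$$G(\omega)\ge a\Big(1+\frac2k\sum_j(\gamma_j-\gamma_j^2)\Big)\ge\bar w-3\rho.$$

Finally, $R(k\delta_x)=-k\phi_k(x)$, so the last assertion is the right inequality in (5) for $\omega=k\delta_x$. ∎

## 4 Averaging over the spike times

We now sum $\rho_k$ and $\phi_k$ over the potential spikes and over the strata $\Omega_n$. The iterated logarithm enters only through the next lemma, which plays the role of Nazarov's bound on Gaussian surface area [15].

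**Lemma 3** (Touching a boundary). *Let $\zeta_1,\dots,\zeta_r$ be independent Bernoulli variables, and let $c_j\in\mathbb Z\cup\{+\infty\}$. Put*
$$Y_j=\sum_{i\le j}(\zeta_i-\mathbb E\zeta_i),\qquad\sigma_j^2=\operatorname{Var}Y_j,\qquad D_j=\sum_{i\le j}\zeta_i-c_j.$$
*For an integer $l\ge1$, let $H=\max\{Y_j^++\sigma_j:D_j\ge1\}$ if $1\le\max_jD_j\le l$, and $H=0$ otherwise. Then $\mathbb EH\le Cl^2\,\mathrm{LL}(\sigma_r^2)$.*

*Proof.* Divide the indices into blocks $B_0=\{j:\sigma_j^2<4\}$ and $B_a=\{j:4^a\le\sigma_j^2<4^{a+1}\}$ for $1\le a\le L$, where $B_L$ contains $r$. Define
$$M_a=\max_{j\in B_a}D_j,\qquad U_a=2^{a+1}+\max_{j\in B_a}Y_j^+,\qquad K_a=2+2^{-a}\max_{j\in B_0\cup\dots\cup B_a}|Y_j|.$$
The maximal form of Bernstein's inequality gives $\mathbb P(K_a>2+u)\le2\exp(-c\min\{u^2,2^au\})$. With a union bound, this yields
$$\mathbb EK_a^4\le C,\qquad\mathbb E\max_aK_a^2\le C\log(L+2)\le C\,\mathrm{LL}(\sigma_r^2).\tag{6}$$
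Let $E_a$ be the event that $M_{a'}\le l$ for all $a'\le a-2$. Then $\mathbb EU_0\le C$ and
$$H\le U_0+\sum_{a\ge1}\sum_{s=1}^lU_a1\{M_a=s\}1_{E_a}.\tag{7}$$

Fix $a\ge1$, and let $Z=\sum_{i\in B_{a-1}}\zeta_i$ and $\bar Z=Z-\mathbb EZ$. Each $\zeta_i$ has variance at most $1/4$, so $\operatorname{Var}Z\ge4^a/2$. For every integer $z$,
$$\mathbb E[\bar Z;Z\ge z]=\sum_{i\in B_{a-1}}\operatorname{Var}(\zeta_i)\,\mathbb P(Z-\zeta_i=z-1).$$
Add this identity for $z$ and $z+1$. Since $\mathbb P(Z=z)\le\mathbb P(Z-\zeta_i\in\{z-1,z\})$, we obtain
$$\operatorname{Var}(Z)\,\mathbb P(Z=z)\le2\,\mathbb E[|\bar Z|;Z\ge z].\tag{8}$$

Condition on the variables outside $B_{a-1}$. Then $E_a$ is determined, $M_a$ is $Z$ plus a constant (or is $-\infty$), and $U_a$ is a nondecreasing function of $Z$. Also $U_a\le2^aK_a$ and $|\bar Z|\le2^{a+1}K_a$. Thus (8) gives, for $s\ge1$,
$$\mathbb E[U_a;M_a=s,E_a]\le4^{1-a}\,\mathbb E[U_a|\bar Z|;M_a\ge s,E_a]\le8\,\mathbb E[K_a^2;M_a\ge1,E_a].$$
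At most two of the events $\{M_a>l\}\cap E_a$ can occur together. The same conditioning shows that $\mathbb P(1\le M_a\le l)\le Cl2^{-a}$. By (6) and the Cauchy–Schwarz inequality,
$$\sum_{a\ge1}\mathbb E[K_a^2;M_a\ge1,E_a]\le2\,\mathbb E\max_aK_a^2+C\sum_{a\ge1}(l2^{-a})^{1/2}\le Cl\,\mathrm{LL}(\sigma_r^2).$$
Summing over $s$ in (7) completes the proof. ∎

Return to a Bernoulli train $X$, and fix a test event $A=\bigcup_nA_n$. Put $v_i=p_i(1-p_i)$, $v=\sum_iv_i$ and $X^i=X-\eta_i\delta_{y_i}$. For integers $l\ge0$ let
$$g_{in}(l)=\mathbb P(X^i+l\delta_{y_i}\in A_n),\qquad\Delta g_{in}(l)=g_{in}(l+1)-g_{in}(l).$$

**Lemma 4** (First and second differences). *For every $l\ge0$,*
$$\sum_{i,n}v_i\Big(\sqrt{g_{in}(l+1)}-\sqrt{g_{in}(l)}\Big)^2\le C,\tag{9}$$
$$\sum_{i,n}v_i\big(\Delta g_{in}(0)-\Delta g_{in}(l)\big)\le Cl^2\,\mathrm{LL}(v).\tag{10}$$

*Proof.* Both sums are at most $2v$, and the second vanishes for $l=0$. We may therefore assume $v\ge1$. Let
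$$J_{nl}=\{i:X+l\delta_{y_i}\in A_n\}.$$
This is an initial segment of $\{1,\dots,m\}$, and it is empty unless $|X|=n-l$. Conditioning on $\eta_i$ gives
$$\mathbb E[\eta_i-p_i;i\in J_{nl}]=v_i\Delta g_{in}(l),\qquad\mathbb P(i\in J_{nl})=\tilde g_{in}(l):=(1-p_i)g_{in}(l)+p_ig_{in}(l+1).\tag{11}$$

*Removing the constraint on the count.* Split the indices into an initial segment $I_1$ and a final segment $I_2$, each with $\sum v_i\ge v/4$. Let $\mu=\mathbb E|X|$, $W=|X|-\mu$ and $z_n=(n-\mu)/\sqrt v$. For $\theta=\pm v^{-1/2}$, let $\mathbb P_\theta$ have density $e^{\theta W}/\mathbb Ee^{\theta W}$, and note that $\mathbb Ee^{\theta W}\le e$. Under $\mathbb P_\theta$ the $\eta_i$ remain independent. Their variances lie in $[v_i/e,ev_i]$, and their means satisfy $|p_i^\theta-p_i|\le ev_i/\sqrt v$.

Let $h\ge0$ depend on only one of the two segments, and give $\theta$ the sign of $z_n$. Under $\mathbb P_\theta$, the sum over the other segment has mass function at most $C/\sqrt v$. Hence
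$$\mathbb E[h;|X|=n]\le Cv^{-1/2}e^{-|z_n|}\,\mathbb E_\theta h.\tag{12}$$
We will also use $\sum_nv^{-1/2}(1+|z_n|)e^{-|z_n|}\le C$.

*Proof of (9).* Fix $n$ and $I\in\{I_1,I_2\}$. Let
$$a_i=\frac{\Delta g_{in}(l)}{g_{in}(l)+g_{in}(l+1)}\in[-1,1],$$
with $0/0=0$. Both the square in (9) and $a_i^2\tilde g_{in}(l)$ are at most $a_i\Delta g_{in}(l)$. By (11),
$$\frac12\sum_{i\in I}v_ia_i\Delta g_{in}(l)\le\mathbb E\sum_{i\in J_{nl}\cap I}\Big(a_i(\eta_i-p_i)-\frac12a_i^2v_i\Big)\le\mathbb E[h;|X|=n-l],$$
where $h$ is the maximum of the middle sum over all initial segments of $I$, including the empty one.

Since $a_i(p_i^\theta-p_i)\le a_i^2v_i/4+e^2v_i/v$, the variable $h$ is at most $e^2$ plus the maximum of the partial sums of $a_i(\eta_i-p_i^\theta)-a_i^2v_i/4$. The exponential of $1/(4e)$ times these partial sums is a $\mathbb P_\theta$-supermartingale. Its maximal inequality gives $\mathbb E_\theta h\le e^2+4e$. Now apply (12), and sum over $n$ and the two segments.

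*Proof of (10).* Let $l\ge1$. For a set $J$ of indices, write $v(J)=\sum_{i\in J}v_i$ and
$$\beta(J)=\sum_{i\in J}(\eta_i-p_i)-W\,\frac{v(J)}v.$$
This vanishes on the empty set and on the full set, so $\beta(J_{n0})=0$. By (11), the left side of (10) equals
$$-\sum_n\mathbb E\beta(J_{nl})+\frac1v\sum_{i,n}v_i(n-\mu)\big(\tilde g_{in}(0)-\tilde g_{in}(l)\big)+\frac lv\sum_{i,n}v_i\tilde g_{in}(l).\tag{13}$$

The third term is at most $l$. For the second, (9), Minkowski's inequality and the joint convexity of $(\sqrt x-\sqrt y)^2$ give
$$\sum_{i,n}v_i\Big(\sqrt{\tilde g_{in}(0)}-\sqrt{\tilde g_{in}(l)}\Big)^2\le Cl^2.$$
Also $\sum_n(n-\mu)^2\tilde g_{in}(l)\le\mathbb E(W+l)^2=v+l^2$, and likewise with $0$ in place of $l$. By the Cauchy–Schwarz inequality, the second term is at most $Clv^{-1}\sqrt{v(2v+l^2)}\le Cl^2$.

It remains to bound the first term. Fix $n$ with $A_n=A_n(t)$ nonempty. For $0\le j\le m$, let $b_j$ be the maximum of $k-\omega_0(t_k)$ over those $k$ for which exactly $j$ of the $y_i$ are at most $t_k$, with $\max\emptyset=-\infty$. Put $D_j=b_j-\sum_{i\le j}\eta_i$. On $\{|X|=n-l\}$,
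$$i\in J_{nl}\iff D_j\le0\text{ for all }j<i,\text{ and }D_j\le l\text{ for all }j\ge i.$$
Thus $\beta(J_{nl})\ne0$ forces $J_{nl}=\{1,\dots,\tau\}$ with $1\le\tau<m$, $D_\tau\ge1$ and $\max_jD_j\le l$.

Write $z=z_{n-l}$, and give $\theta$ the sign of $z$. If $\tau\in I_1$, then
$$-\beta(J_{nl})\le\sum_{i\le\tau}(p_i^\theta-\eta_i)+(e+|z|)\sqrt{v(J_{nl})}\le C(1+|z|)H_1.$$
Here $H_1$ is the variable of Lemma 3 under $\mathbb P_\theta$, formed from $\zeta_i=1-\eta_i$ and the $D_i$, for $i\in I_1$.

If $\tau\in I_2$, use instead $-\beta(J_{nl})=\beta(\{\tau+1,\dots,m\})$. On $\{|X|=n-l\}$, each $D_j$ equals $\sum_{i>j}\eta_i$ plus a constant. The same bound therefore holds with the variable $H_2$ of Lemma 3, formed from the $\eta_i$, $i\in I_2$, in reverse order.

Each of $H_1,H_2$ depends on only one segment. By (12) and Lemma 3,
$$-\mathbb E\beta(J_{nl})\le Cv^{-1/2}(1+|z|)e^{-|z|}\,l^2\,\mathrm{LL}(v).$$
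Summing over $n$ proves (10). ∎

Let $\rho_k^{in}$ and $\phi_k^{in}$ be the functions of Lemma 2 for the Bernoulli train $X^i$ and the set $A_n$. Note that
$$\phi_k^{in}(y_i)=\frac1k\sum_{l<k}\big(\Delta g_{in}(0)-\Delta g_{in}(l)\big).$$
Lemma 4 and Minkowski's inequality therefore give
$$\sum_{i,n}v_i\rho_k^{in}(y_i)\le Ck^2,\qquad\sum_{i,n}v_i(\phi_k^{in}+11\rho_k^{in})(y_i)\le Ck^2\,\mathrm{LL}(v).\tag{14}$$

## 5 Results

### 5.1 Superpositions of sparse processes

**Theorem 1** (Poisson approximation). *Let $\xi_1,\dots,\xi_m$ be independent $\varepsilon$-sparse point processes, with $\varepsilon\le1$ and $\lambda=\sum_i\mathbb E|\xi_i|$. Let $P$ be the law of their sum, $P^\circ$ its precisely timed version, and $Q$ the Poisson law with the same intensity measure. Then*
$$d^+(P,P^\circ)\le C\varepsilon,\qquad d^+(P^\circ,P)\le C\varepsilon\,\mathrm{LL}(\lambda),\tag{15}$$
*and the same bounds hold with $Q$ in place of $P$. Consequently,*
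$$d_{KS}(P,Q)\le C\varepsilon\,\mathrm{LL}(\lambda).\tag{16}$$

*Proof.* We may assume that $\varepsilon\le1/2$ and that every $p_i=\mathbb E|\xi_i|$ is positive. Fix a test event $A$. For $s\in[0,1]$, let $\xi_i^s$ be independent, with laws $s\mathcal L(\xi_i)+(1-s)\mathcal L(\xi_i^\circ)$. Define
$$G^i(\omega)=\mathbb P\Big(\sum_{j\ne i}\xi_j^s+\omega\in A\Big),$$
and let $R^i$ be the remainder of $G^i$, defined as in section 3. The processes $\xi_i$ and $\xi_i^\circ$ have the same intensity, and $R^i(\xi_i^\circ)=0$. Hence
$$\frac d{ds}\,\mathbb P\Big(\sum_i\xi_i^s\in A\Big)=\sum_i\big(\mathbb EG^i(\xi_i)-\mathbb EG^i(\xi_i^\circ)\big)=\sum_i\mathbb ER^i(\xi_i).\tag{17}$$

We next find a Bernoulli train inside the mixture. We have $\mathbb P(\xi_i=0)\ge1-p_i$, and (2) gives $\mathbb E[\xi_i(B);|\xi_i|=1]\ge(1-\varepsilon)\Lambda_i(B)$. Thus $\mathcal L(\xi_i^s)\ge\frac12\mathcal L(\xi_i^\circ)$, and we can write
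$$\xi_i^s=\chi_i\eta_i\delta_{y_i}+(1-\chi_i)\xi_i'.$$
Here $\chi_i$ is a fair coin, $\eta_i$ is Bernoulli with mean $p_i$, $y_i$ has law $\Lambda_i/p_i$, $\xi_i'$ has the residual law, and all of these are independent.

Given all the $(\chi_j,y_j,\xi_j')$, the sum $\sum_j\xi_j^s$ is a Bernoulli train with potential spikes $\{j:\chi_j=1\}$, and it has $v\le\lambda$. The sum with the $i$-th term omitted is also a Bernoulli train. Let $\Psi_k^i=\sum_n(\phi_k^{in}+11\rho_k^{in})$ be computed for the latter train. This random function is nonnegative by Lemma 2, and it is independent of $(\chi_i,y_i)$.

By (2), for $k\ge2$,
$$\mathbb E[\xi_i(B);|\xi_i|=k]\le\varepsilon(k-1)^{-4}\Lambda_i(B).$$
Apply Lemma 2 conditionally, sum over $n$, and use $p_i\le2v_i$. This gives
$$-\mathbb ER^i(\xi_i)\le\sum_{k\ge2}\frac{\varepsilon p_i}{(k-1)^4}\,\mathbb E\Psi_k^i(y_i)\le\sum_{k\ge2}\frac{4\varepsilon}{(k-1)^4}\,\mathbb E\big[\chi_iv_i\Psi_k^i(y_i)\big].$$
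By (14), $\sum_i\chi_iv_i\Psi_k^i(y_i)\le Ck^2\,\mathrm{LL}(\lambda)$. The derivative (17) is therefore at least $-C\varepsilon\,\mathrm{LL}(\lambda)$.

The same argument with $11\sum_n\rho_k^{in}$ in place of $\Psi_k^i$ shows that the derivative is at most $C\varepsilon$. Integrating over $s$ proves (15).

Finally, $Q$ is the law of a sum of independent Poisson processes with intensities $\Lambda_i$. These are $15\varepsilon$-sparse and have the same precisely timed version $P^\circ$. Thus (15) applies to $Q$ when $\varepsilon\le1/15$, and is trivial otherwise. Now (16) follows from (1) and the triangle inequality. ∎

**Corollary** (Arbitrary boundaries). *Under the assumptions of Theorem 1, for every function $b:\mathbb R\to\mathbb R$,*
$$\big|P\{\omega(s)\ge b(s)\text{ for all }s\}-Q\{\omega(s)\ge b(s)\text{ for all }s\}\big|\le C\varepsilon\,\mathrm{LL}(\lambda).$$
*The same bound holds for the event $\{\omega(s)\le b(s)\text{ for all }s\}$.*

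*Proof.* The first claim follows from (16) and the observation after (1). On each $\Omega_n$, the second event restricts every $T_k$ to a right half-line. After time reversal it is an increasing limit of test events, and time reversal preserves (2). ∎

As an example, pool independent stationary renewal processes over a window of length $T$. Suppose that each has expected count at most $\varepsilon$ in the window, and that each interspike interval is at most $T$ with probability at most $\varepsilon\le1/2$. Given a spike, the number of other spikes on either side is dominated by a geometric variable with ratio $\varepsilon$. The components are thus $C\varepsilon$-sparse, and (16) holds. No regularity of the interval distributions is needed.

### 5.2 Precisely timed spike trains

For a PTST with $\max_ip_i\le p$ and arbitrary jitter distributions, Theorem 1 gives
$$d^+(Q,P)\le Cp,\qquad d_{KS}(P,Q)\le Cp\,\mathrm{LL}(\lambda).$$
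The next theorem shows that well separated spikes attain the second bound whenever it is not trivial. The mechanism is that of the Darling–Erdős theorem [16]: a long train offers about $\log\lambda$ nearly independent time scales on which to cross a boundary.

**Theorem 2** (Exact order). *Let $P$ be a PTST with $m$ potential spikes, each of probability $p\in(0,1]$, whose jitter densities are supported on disjoint intervals. Let $Q$ be its equi-intensity Poisson process, and assume $\lambda=mp\ge1$. Then*
$$c\min\{1,p\,\mathrm{LL}(\lambda)\}\le d_{KS}(P,Q)\le C\min\{1,p\,\mathrm{LL}(\lambda)\}.$$

*Proof.* Only the lower bound remains. The Barbour–Hall inequality [3] gives
$$d_{KS}(P,Q)\ge\sum_n|P(\Omega_n)-Q(\Omega_n)|\ge p/16.$$
We may therefore assume that $\lambda$ exceeds a large absolute constant. Write $\ell=\mathrm{LL}(\lambda)\ge4$.

For laws $\nu,\nu'$ on $\mathbb Z$, consider $m$-step random walks $S$ with these step laws. Let $d_0(\nu,\nu')$ be the supremum over $b$ of the absolute difference between their probabilities of $\{S_j\ge b_j\text{ for all }j\}$. This satisfies the triangle inequality. It cannot increase when both laws are convolved with a third, as one sees by conditioning on the added walk. Counting spikes at the ends of the jitter intervals gives
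$$d_0(\mathrm{Ber},\mathrm{Poi})\le d_{KS}(P,Q),$$
where Ber and Poi are the Bernoulli and Poisson laws with mean $p$.

*Amplifying the difference.* Put $J=\lceil1/(p\ell)\rceil$. We construct laws $\nu,\nu'$ with a common mean and variances $\sigma^2,\sigma'^2$ such that
$$d_0(\nu,\nu')\le J\,d_{KS}(P,Q),\qquad\sigma'^2\ge p,\qquad\sigma\le(1-c_0/\ell)\sigma',\tag{18}$$
where $c_0>0$ is absolute. Each law will also have third absolute central moment at most $C$ times its variance.

If $p\ell\ge1$, take $\nu=\mathrm{Ber}$ and $\nu'=\mathrm{Poi}$. Otherwise $r=p/(1-p)\le1/3$, and
$$\log(1-p+pz)=\sum_{k\ge1}(-1)^{k+1}\frac{r^k}k(z^k-1).$$
Let $\alpha$ be the compound Poisson law with jump rate $r^k/k$ at each even $k\ge2$. Let $\gamma$ have jump rate $r-p$ at 1 and $r^k/k$ at each odd $k\ge3$. The expansion says that $\mathrm{Ber}*\alpha=\mathrm{Poi}*\gamma$. In particular, $\alpha$ and $\gamma$ have equal means, and their variances differ by $p^2$.

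Put $\nu_j=\mathrm{Poi}*\alpha^{*j}*\gamma^{*(J-j)}$. Then $\nu_j$ and $\nu_{j+1}$ are the convolutions of Ber and Poi, respectively, with the same law $\alpha^{*(j+1)}*\gamma^{*(J-j-1)}$. Hence $\nu=\nu_0$ and $\nu'=\nu_J$ satisfy the first condition in (18). Their second and fourth cumulants lie between $p$ and $p+CJp^2\le Cp$, which gives the moment condition. Their variances differ by $Jp^2\ge p/\ell$, which completes (18).

*Separating the two walks.* Let $k_j=2^j\lceil\sqrt\lambda/p\rceil$ for $1\le j\le L$, where $L$ is maximal subject to $k_L\le m$. Then $\log L=\ell+O(1)$. For either walk, put
$$V=\max_{j\le L}\frac{\mathbb ES_{k_j}-S_{k_j}}{\sigma'\sqrt{k_j}}.$$

By the mean central limit theorem [17], a centered sum of i.i.d. variables can be coupled with a normal variable of the same variance so that their mean absolute difference is at most the ratio of the third absolute central moment of one summand to its variance. Apply this independently to the increments between the $k_j$, with $k_0=0$. The accumulated error at $k_j$ has mean at most $Cj$, and $\sigma'\sqrt{k_j}\ge2^{j/2}\lambda^{1/4}$. Up to an error with mean absolute value at most $C\lambda^{-1/4}$, we thus have
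$$V=Z\ \text{ under }\nu',\qquad V=(\sigma/\sigma')Z\ \text{ under }\nu.$$
Here $Z$ is the maximum of $L$ standard normal variables with correlations $2^{-|i-j|/2}$.

By Berman's theorem [18], there are constants $a_L=\sqrt{2\log L}$ and $u_L\sim a_L$ such that
$$\mathbb P(Z\le u_L+x/a_L)\to\exp(-e^{-x})\quad\text{for every }x.$$
The coupling error is $o(1/a_L)$ in probability, uniformly in $p$. Under $\nu'$, the event $\{V\le u_L\}$ therefore has probability $e^{-1}+o(1)$. Since $a_Lu_L/\ell\to2$, we also have
$$(1-c_0/\ell)(u_L+c_0/a_L)\le u_L-\frac{c_0}{2a_L}$$
for large $\lambda$. Under $\nu$, the same event thus has probability at least $\exp(-e^{-c_0})-o(1)$.

This event is of the form allowed in $d_0$, with the same boundary for both walks. Hence $d_0(\nu,\nu')\ge c$, and (18) gives $d_{KS}(P,Q)\ge c/J\ge c\min\{1,p\ell\}/2$. ∎

In the setting of Theorem 2, no jitter interval ever contains two spikes under $P$. Under $Q$, some interval does so with probability
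$$1-\big((1+p)e^{-p}\big)^m\ge1-e^{-p\lambda/4}.$$
Together with Le Cam's bound, this shows that the total variation distance has order $\min\{1,p\lambda\}$. For example, if $p=1/\log\lambda$ and $\lambda\to\infty$, a single trial distinguishes the two processes with error probability tending to zero, while their K-S divergence tends to zero.

## 6 Conclusion

We have determined the worst-case order of the K-S divergence between a precisely timed spike train and its equi-intensity Poisson process. The divergence grows with the expected number of spikes only through an iterated logarithm, and for equally likely, well separated spikes this growth cannot be removed. The Poisson approximation of a sparse superposition therefore remains accurate for every one-sided boundary, far beyond the range in which it is accurate in total variation. Conversely, the K-S divergence is a weak indicator of precise timing when the individual spikes are unreliable. This is consistent with the experiments of [2], where $p=0.9$.

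Unlike the bound for counts in [3], ours cannot be stated with the weighted average $\sum_ip_i^2/\lambda$ in place of $\max_ip_i$. A single early, isolated spike of probability $1/2$ keeps the divergence above $e^{-1/2}-1/2$, however many unlikely spikes follow it.

The results concern the population divergence, and do not determine the power of a test based on finitely many trials. We have not optimized the constants or the fourth moment in (2). The proof uses the independence of the components and the one-sided form of the orthants, so dependent superpositions and two-sided boundaries are not covered.
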